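\documentclass[preprint]{elsarticle}
\usepackage{amsmath, amsthm, amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\sx}{sxdeg}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Wr}{Wr}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\cA{\mathcal{A}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\ii{\mathrm{i}}

\begin{document}
\begin{frontmatter}
\title{The Least LMI Block Size for the SISO H-infinity Output Feedback Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Waki, Ebihara and Sebe reduced the linear matrix inequality (LMI) problem of SISO $H_\infty$ control to one that involves only the $k$ invariant zeros in the open right half plane. Its coupling block has order $k$, and its optimal value is an eigenvalue of a matrix of order $2k$. We determine how far this reduction can be continued. We fix the zeros and consider exact LMI descriptions that are affine in the performance level and the interpolation data. Without auxiliary variables, block order $k$ and total order $2k$ are optimal. With any finite number of auxiliary variables and blocks, the least block order is exactly $\lceil k/2\rceil$, except that it is $2$ for $k=2$. Hence a second-order cone description exists if and only if $k\le4$. The zeros may be complex or repeated. For real and distinct zeros we give an explicit description with $2\lceil k/2\rceil$ blocks of order $\lfloor k/2\rfloor+1$. The factor $1/2$ is special to SISO plants: for each $p\ge2$, a family of $p\times p$ plants requires block order at least $(1-\frac{2}{3p})k-5p$.
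\end{abstract}
\end{frontmatter}

\section{Introduction}
The $H_\infty$ control problem of Zames \cite{Zames81} can be solved by Riccati equations \cite{Doyle89} or by linear matrix inequalities (LMIs) \cite{Gahinet94,Iwasaki94}. The blocks of the standard LMI problem grow with the order of the plant, and the cost of solving an LMI problem depends strongly on the order of its largest block.

For SISO plants, Waki, Ebihara and Sebe \cite{WES} showed that much of this problem can be discarded. Stable zeros drop out, and zeros on the imaginary axis or at infinity split off into blocks of order two. The zeros in the open right half plane remain coupled in one large block. We ask whether another formulation can break up that block as well. We find that its order can be halved, and that nothing better is possible.

\subsection*{Contribution}
Consider a generalized plant with scalar signals $w,u,z,y$:
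\begin{equation}\label{plant}
\dot x=Ax+b_1w+b_2u,\quad z=c_1^Tx+d_{11}w+d_{12}u,\quad y=c_2^Tx+d_{21}w .
\end{equation}
Let $(A,b_2)$ be stabilizable, let $(A,c_2^T)$ be detectable, and let the channels $G_{zu}$ and $G_{yw}$ be nonzero. Let the eigenvalues of the real matrices $\Lambda$ and $\Omega$ be the invariant zeros of $G_{zu}$ and $G_{yw}$ in the open right half plane $\C_+$. Their null vectors satisfy
\begin{equation}\label{null}
\begin{aligned}
S^TA+fc_1^T&=\Lambda^TS^T,& S^Tb_2+fd_{12}&=0,\\
AT+b_1g^T&=T\Omega,& c_2^TT+d_{21}g^T&=0,
\end{aligned}
\end{equation}
with $S$ and $T$ of full column rank. Put $h_1=S^Tb_1+d_{11}f$, $h_2=T^Tc_1+d_{11}g$ and $J=T^TS$. The reduced problem of \cite{WES} is to minimize $\gamma$ over $(\gamma,X,Y)$ subject to
\begin{equation}\label{reduced}
\begin{gathered}
\begin{pmatrix}\gamma ff^T-\He(\Lambda^TX)&-h_1\\-h_1^T&\gamma\end{pmatrix}\succeq O,\quad
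\begin{pmatrix}\gamma gg^T-\He(\Omega^TY)&-h_2\\-h_2^T&\gamma\end{pmatrix}\succeq O,\\
\begin{pmatrix}X&-J^T\\-J&Y\end{pmatrix}\succeq O .
\end{gathered}
\end{equation}
Let $\hat\gamma$ be its optimal value, let $\theta(s)=\det(sI-\Lambda)\det(sI-\Omega)$, and let $k=\deg\theta$. Under the simplifying assumption that the zeros off the imaginary axis are real, \cite{WES} proves two things. First, $\hat\gamma$ is the largest eigenvalue of a symmetric matrix $E$ of order $2k$. Second, the optimal $H_\infty$ level $\gamma^*$ is the maximum of $\hat\gamma$ and of one term for each zero on the imaginary axis or at infinity. These terms cannot be a source of large blocks, so we set them aside.

Fix $(\Lambda,f,\Omega,g)$. Then \eqref{reduced} is affine in $(\gamma,h_1,h_2,J)$. By Lemma \ref{lem:data} below, the triple $(h_1,h_2,J)$ is a linear encoding of an element $v$ of $\cA=\R[s]/(\theta)$, every $v$ occurs, and in the setting of \cite{WES} the value $\hat\gamma$ equals
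\[
\nu(v)=\inf\{\|\varphi\|_\infty:\varphi\in RH_\infty,\ \varphi\equiv v \bmod\theta\}.
\]
For distinct zeros, $v$ is the list of values that every stable closed loop takes at the zeros. The set to be described is therefore the cone
\[
\cK_\theta=\{(\gamma,v)\in\R\times\cA:\gamma\ge\nu(v)\}.
\]

An \emph{LMI description} of a set $\mathcal S$ is an identity
\[
\mathcal S=\{\xi:\text{there is }\eta\text{ with }F_l(\xi,\eta)\succeq O\ (l=1,\dots,N)\},
\]
where the blocks $F_l$ are affine maps into real symmetric matrices. The entries of $\eta$ are the \emph{auxiliary variables}. The least possible order of the largest block is the semidefinite extension degree $\sx\mathcal S$ of \cite{Averkov19}. A set has a second-order cone description exactly when $\sx\mathcal S\le2$. Our results, Theorems \ref{thm:1} to \ref{thm:4}, are collected in the following statement.

\begin{theorem}\label{thm:main}
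Let $\theta$ be a monic real polynomial with all its roots in $\C_+$, and with $\deg\theta\ge1$. In items 1 to 3, let $k=\deg\theta$.
\begin{enumerate}
\item Every LMI description of $\cK_\theta$ without auxiliary variables has a block of order at least $k$, and has total order at least $2k$. Two blocks of order $k$ suffice.
\item We have $\sx\cK_\theta=\lceil k/2\rceil$ if $k\ne2$, and $\sx\cK_\theta=2$ if $k=2$.
\item If the roots of $\theta$ are real and distinct, then $\cK_\theta$ has an explicit description with $2\lceil k/2\rceil$ blocks of order $\lfloor k/2\rfloor+1$.
\item Let $p\ge2$ and $k=p\deg\theta$. Let $\cK_\theta^p$ be the corresponding cone for the $p\times p$ model matching plants of Section \ref{sec:4}, which have $k$ zeros in $\C_+$. Then
\[
\Bigl(1-\frac2{3p}\Bigr)k-5p\le\sx\cK^p_\theta\le k+1 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The coefficients of a description may depend on the zeros in any way. They may not depend on $v$. Some such restriction is needed, since otherwise the scalar inequality $\gamma\ge\nu(v)$ would qualify. Affine dependence on $v$ is what allows the LMI to be used when $v$ is itself a design variable.
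\item Item 2 has a local form. Let $k\ge2$ and $v\ne0$, and let $d$ be the McMillan degree of the optimal interpolant of $v$. Then the least block order needed near $(\nu(v),v)$ is $\max\{2,\lceil(k-d)/2\rceil\}$.
\item The upper bound in item 2 uses compactness and gives no estimate of the number of blocks. For real and distinct zeros, item 3 attains the optimal order with $k+1$ blocks when $k$ is odd, and is within one of the optimal order when $k$ is even.
\end{enumerate}
\end{remark}

The four items are treated as four cases: no auxiliary variables (Case 1), arbitrary auxiliary variables (Case 2), real and distinct zeros (Case 3), and square MIMO plants (Case 4).

\subsection*{Why do we pass to a moment problem?}
The block order is governed by the corners of $\cK_\theta$, and these are hard to see in \eqref{reduced}. We show that $\cK_\theta$ is a linear section of the cone of moments of degree at most $2k-1$ on $[0,1]$. The normal cones of $\cK_\theta$ then become cones of nonnegative polynomials, which gives the lower bound.

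For the upper bound, the usual description of the moment cone has blocks of order $k$. In our section, however, every nonzero point needs about $k/2$ atoms or more. A polynomial that vanishes at these atoms has no root of multiplicity much above $k/2$, and we show that it is this multiplicity that controls the block order.

\subsection*{Related work}
The interpolation approach to $H_\infty$ control and its limitations is classical \cite{Sarason67,Limebeer88,Chen00}. So is the passage from an inner function to a measure by a Cayley transform \cite{Clark72}. Section \ref{sec:reform} adapts these tools. The two blocks in item 1 reflect the familiar symmetry of a real scalar Hankel operator. Bounding the size of an LMI by the degree of the boundary is also standard; see \cite{Kummer16}.

LMI descriptions correspond to factorizations of the pairing between a cone and its dual \cite{GPT13}. Fawzi \cite{Fawzi19} used this correspondence to show that the cone of $3\times3$ positive semidefinite matrices has no second-order cone description. Averkov \cite{Averkov19} obtained lower bounds for every block order, and Saunderson \cite{Saunderson20} extended them to other cones. The lower bound in Case 2 rests on Averkov's theorem.

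The closest upper bounds are those of Scheiderer, who proved that $\sx\le2$ for closed convex semialgebraic sets in the plane \cite{Scheiderer21} and for hyperbolicity cones with Nash-smooth boundary \cite{Scheiderer25}. We take from these papers the idea of working locally and of absorbing strictly positive factors. Lemma \ref{lem:absorb} is an elementary matrix version of \cite[Proposition 3.5]{Scheiderer21}. His theorems do not cover $\cK_\theta$ for $k\ge3$, because its boundary has corners, and these corners are the main difficulty in Case 2. To our knowledge, the best earlier exact description of $\cK_\theta$ has block order $k$.

\subsection*{Organization of this paper}
Section \ref{sec:prelim} collects the tools, and Section \ref{sec:reform} derives the moment formulation. Sections \ref{sec:1} to \ref{sec:4} treat the four cases. Section \ref{sec:app} applies the results to a tracking limitation, and Section \ref{sec:concl} concludes. The appendices state the results we quote on LMI descriptions and prove the technical lemmas.

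\subsection*{Notation and symbols}
We write $\He(M)=M+M^T$ and $M\bullet N=\operatorname{Tr}(MN^T)$, and $\ii$ is the imaginary unit. $RH_\infty$ is the set of stable proper real rational functions. An all-pass function is an element of $RH_\infty$ with constant nonzero modulus on the imaginary axis. For a real analytic function $\varphi$ on $\C_+$, its class in $\cA$ is $[\varphi]$. We put $B(s)=\theta(s)/\theta(-s)$. The space of real polynomials of degree at most $m$ is $\cP_m$. Measures are finite and nonnegative. The letter $e$ always denotes one of the two weights $t$ and $1-t$.

\section{Preliminaries}\label{sec:prelim}
Let $\cM$ be the cone of linear functionals $L$ on $\cP_{2k-1}$ that have the form $L(Q)=\int Q\,d\mu$ for a measure $\mu$ on $[0,1]$. The \emph{index} of a finitely supported measure is twice the number of its atoms in $(0,1)$, plus the number of its atoms in $\{0,1\}$. The next two facts are classical.

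\begin{fact}[\cite{Karlin66}]\label{fact:moment}
The cone $\cM$ is closed, and each of its points has a finitely supported representing measure. We have $L\in\cM$ if and only if $L(eP^2)\ge0$ for all $P\in\cP_{k-1}$ and both weights $e$. A point of $\cM$ is on the boundary if and only if it has a representing measure of index at most $2k-1$. In that case it has no other representing measure.
\end{fact}

\begin{fact}[Herglotz representation; see \cite{Donoghue74}]\label{fact:pr}
The real analytic functions on $\C_+$ with nonnegative real part, called positive real, correspond bijectively to the measures $\sigma$ on $[0,1]$ through
\[
Z_\sigma(s)=\int\chi(s,t)\,d\sigma(t),\qquad \chi(s,t)=\frac{s}{1-t+ts^2}.
\]
The function $Z_\sigma$ is odd and rational exactly when $\sigma$ has finite support. Its McMillan degree is then the index of $\sigma$. Atoms at $t=0$ and $t=1$ correspond to poles at $s=\infty$ and $s=0$.
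\end{fact}

A \emph{kernel} is a real function on a product set $\mathcal X\times\mathcal Y$. No continuity is required. A kernel
\begin{itemize}
\item has \emph{rank at most $r$} if it equals $a(x)^Tb(y)$ with $a(x),b(y)\in\R^r$;
\item is \emph{tame} if it has this form for some $r$ with bounded $a$ and $b$;
\item is \emph{$r$-factorable} if it is a finite sum $\sum_lA_l(x)\bullet B_l(y)$ with positive semidefinite matrices $A_l(x),B_l(y)$ of order at most $r$.
\end{itemize}
Sums and products of tame kernels are tame. The square of a kernel of rank at most $r$ is $r$-factorable. The $r$-factorable kernels are closed under addition and under multiplication by $1$-factorable kernels. In particular, $r$-factorability can be checked on the cells of finite partitions of $\mathcal X$ and $\mathcal Y$. The following lemma is proved in \ref{app:absorb}.

\begin{lemma}\label{lem:absorb}
Let $Q$ be a symmetric matrix of tame kernels with $Q\succeq\varepsilon I$ everywhere, for some $\varepsilon>0$. Let $\zeta$ be a vector of kernels such that $u^T\zeta$ has rank at most $r$ for every constant vector $u$. Then $\zeta^TQ\zeta$ is $r$-factorable.
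\end{lemma}

\section{The reduced problem and its reformulation}\label{sec:reform}
\subsection{The data of the reduced problem}
The next lemma links \eqref{reduced} to $\cK_\theta$. It is proved in \ref{app:data}.

\begin{lemma}\label{lem:data}
There is an injective linear map $\Psi$ on $\cA$, determined by $(\Lambda,f,\Omega,g)$, such that $(h_1,h_2,J)=\Psi([\varphi])$ for the closed loop $\varphi$ of every internally stabilizing controller. For each $v\in\cA$ there is a plant with the same $(\Lambda,f,\Omega,g)$, with data $\Psi(v)$, with no zeros on the imaginary axis or at infinity, and with $\gamma^*=\nu(v)$. If the roots of $\theta$ are real, so are all invariant zeros of this plant.
\end{lemma}

For real roots, the theorem of \cite{WES} applies to this plant. Hence the optimal value of \eqref{reduced} with data $\Psi(v)$ is $\nu(v)$. From now on we work with $\cK_\theta$, and the roots of $\theta$ may be complex or repeated.

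\subsection{Reformulation as a moment problem}
After a scaling of $s$ we may assume $\theta(1)\ne0$. Let $z_1,\dots,z_k$ be the roots of $\theta$, and put
\[
D(t)=\prod_{i=1}^k(1-t+tz_i^2).
\]
This real polynomial has degree $k$ and is positive on $[0,1]$.

\begin{proposition}\label{prop:moment}
There is an injective linear map $(\gamma,v)\mapsto L_{\gamma,v}$ into the functionals on $\cP_{2k-1}$ with the following properties.
\begin{enumerate}
\item[(a)] The functional $L_*=L_{1,0}$ is represented by a measure $\mu_*$ of infinite support. A functional $L$ equals $L_{\gamma,v}$ for some $v$ if and only if
\begin{equation}\label{section}
L(DQ)=\gamma L_*(DQ)\qquad(Q\in\cP_{k-1}).
\end{equation}
\item[(b)] We have $\gamma\ge\nu(v)$ if and only if $L_{\gamma,v}\in\cM$.
\item[(c)] If $v\ne0$, then $v$ has a unique interpolant $\psi$ of norm $\gamma=\nu(v)$. It is all-pass of degree $d\le k-1$, and the representing measure of $L_{\gamma,v}$ is unique and has index $k+d$. Every all-pass function of degree at most $k-1$ is the optimal interpolant of its class.
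\end{enumerate}
\end{proposition}
\begin{proof}
Multiplication by $1-t+ts^2$ on $\mathcal B=\R[s]/(\theta^2)$ has determinant $D(t)^2$. By Cramer's rule, $D^2\chi$ is a polynomial in $t$ of degree at most $2k-1$ with coefficients in $\mathcal B$. These coefficients form a basis of $\mathcal B$. Indeed, their span contains the Taylor coefficients $s(1-s^2)^j$ of $\chi$ at $t=0$. The first $2k$ of these are independent, because an odd polynomial divisible by $\theta(s)^2$ is also divisible by $\theta(-s)^2$.

Thus $\iota(L)=L(D^2\chi)$ is an isomorphism from the functionals onto $\mathcal B$. If $\mu$ represents $L$, then $\iota(L)$ is the class of $Z_\sigma$ with $\sigma=D^2\mu$. For $v=[\varphi]$ we define
\[
L_{\gamma,v}=\iota^{-1}(\gamma+2B\varphi \bmod\theta^2).
\]

(a) The constant $1$ is positive real and not odd, so its measure has infinite support. The argument above, applied to $\cA$, shows that the coefficients of $D\chi$ form a basis of $\cA$. Hence \eqref{section} says exactly that $\iota(L)\equiv\gamma\bmod\theta$.

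(b) If $\|\varphi\|_\infty\le\gamma$ and $\gamma>0$, then
\begin{equation}\label{cayley}
Z=\gamma\,\frac{\gamma+B\varphi}{\gamma-B\varphi}
\end{equation}
is positive real and congruent to $\gamma+2B\varphi$ modulo $\theta^2$. So $L_{\gamma,[\varphi]}\in\cM$. Since $\cM$ is closed, $L_{\gamma,v}\in\cM$ whenever $\gamma\ge\nu(v)$.

Conversely, let $L_{\gamma,v}\in\cM$. Then some odd rational $Z_\sigma$ is congruent to $\gamma+2B\varphi$ modulo $\theta^2$. We have $\gamma=\operatorname{Re}Z_\sigma(z_1)\ge0$. If $\gamma=0$, then $\sigma=0$ and $v=0$. If $\gamma>0$, then $(Z_\sigma-\gamma)/(Z_\sigma+\gamma)$ is all-pass with modulus one, and it is congruent to $B\varphi/\gamma$ modulo $\theta^2$. Its product with $\gamma/B$ is an all-pass interpolant of $v$ of norm $\gamma$.

(c) The point $L_*$ is interior to $\cM$. Therefore $(\gamma,v)$ is on the boundary of $\cK_\theta$ if and only if $L_{\gamma,v}$ is on the boundary of $\cM$. By \eqref{cayley}, distinct interpolants of norm at most $\gamma$ give distinct representing measures. An all-pass interpolant of norm $\gamma$ and degree $d$ gives a function $Z$ of degree $k+d$. The assertions now follow from Facts \ref{fact:moment} and \ref{fact:pr}.
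\end{proof}

We identify $(\gamma,v)$ with $L_{\gamma,v}$ and write $\cL$ for the space of these functionals. Thus $\cK_\theta=\cL\cap\cM$.

\section{Analysis of Case 1}\label{sec:1}
Define Hankel matrices and their determinants by
\[
H_e(\gamma,v)=\bigl(L_{\gamma,v}(et^{i+j})\bigr)_{i,j=0}^{k-1},\qquad \Delta_e=\det H_e .
\]
By Fact \ref{fact:moment}, the two LMIs $H_e\succeq O$ describe $\cK_\theta$. At a boundary point with measure $\mu$, the rank of $H_e$ is the number of atoms of $e\mu$. Since $H_e(1,0)\succ O$, the form $\Delta_e$ has degree $k$ in $\gamma$. The next lemma is proved in \ref{app:irr}.

\begin{lemma}\label{lem:irr}
Each $\Delta_e$ is a power of a polynomial that is irreducible over $\C$.
\end{lemma}

\begin{theorem}\label{thm:1}
Every nonzero polynomial in $(\gamma,v)$ that vanishes on the boundary of $\cK_\theta$ has degree at least $2k$ in $\gamma$. Every LMI description of $\cK_\theta$ without auxiliary variables has total order at least $2k$ and has a block of order at least $k$.
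\end{theorem}
\begin{proof}
Take an all-pass function $\psi$ of norm one and degree $k-1$. The measure of $(1,[\psi])$ has index $2k-1$, so it has $k-1$ interior atoms and one endpoint atom. Replacing $\psi$ by $-\psi$ replaces $Z$ by $1/Z$ in \eqref{cayley}, which exchanges the two endpoints.

Hence for each $e$ there is a boundary point at which $H_e$ has rank $k-1$ and the other Hankel matrix is positive definite. At this point $\partial\Delta_e/\partial\gamma\ne0$, so $\Delta_e$ is irreducible by Lemma \ref{lem:irr}. The other determinant is nonzero there, so the two determinants are not proportional. Near the point, the boundary of $\cK_\theta$ is the smooth real hypersurface $\Delta_e=0$. Thus every polynomial that vanishes on the boundary is divisible by $\Delta_t\Delta_{1-t}$.

Now take a description without auxiliary variables. After we remove the constant kernel of each block, all blocks are positive definite in the interior of $\cK_\theta$. The product of their determinants is nonzero and vanishes on the boundary, so it has degree at least $2k$. The irreducible factor $\Delta_t$ divides one of the determinants.
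\end{proof}

In particular, $\nu(v)$ cannot be an eigenvalue, for all $v$, of a matrix of order less than $2k$ whose characteristic polynomial has coefficients rational in $v$. In this sense the order of the matrix $E$ of \cite{WES} is minimal.

\section{Analysis of Case 2}\label{sec:2}
For $k=1$ the cone is polyhedral, so let $k\ge2$. Fix $v\ne0$ and the boundary point $L_0=L_{\nu(v),v}$. Let $\mu_0$ be its measure and let $k+d$ be the index of $\mu_0$. Put
\[
r=\max\{2,\lceil(k-d)/2\rceil\}.
\]

\subsection{The lower bound}
\begin{proposition}\label{prop:lower}
If a set $\mathcal S\subset\cL$ agrees with $\cK_\theta$ in a neighborhood of $L_0$, then $\sx\mathcal S\ge r$.
\end{proposition}
\begin{proof}
We may assume that $\mathcal S$ has an LMI description, so that it is convex. Let $\mathcal N$ be the cone of linear forms $\lambda$ on $\cL$ with $\lambda(L-L_0)\ge0$ for all $L\in\mathcal S$. By Fact \ref{fact:ops}, $\sx\mathcal N\le\sx\mathcal S$. By convexity, $\mathcal N$ is unchanged when we replace $\mathcal S$ by $\cK_\theta$.

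Since $\cL$ meets the interior of $\cM$, the elements of $\mathcal N$ are the forms $L\mapsto L(Q)$, where $Q\in\cP_{2k-1}$ is nonnegative on $[0,1]$ and vanishes at the atoms of $\mu_0$. Let $\Pi$ be the product of the factors $(t-\xi)^2$ for the interior atoms $\xi$, and of $t$ and $1-t$ for the atoms $0$ and $1$ when these are present. Then $\deg\Pi=k+d$. The polynomials in question are $Q=\Pi Q_1$, with $Q_1\in\cP_{k-d-1}$ nonnegative on $[0,1]$.

By \eqref{section}, a polynomial annihilated by $\cL$ is a multiple of $D$. Since $D$ is coprime to $\Pi$ and has degree $k$, the map from $Q_1\in\cP_{k-d-1}$ to linear forms on $\cL$ is injective. So $\mathcal N$ is linearly isomorphic to the cone of polynomials in $\cP_{k-d-1}$ that are nonnegative on $[0,1]$. Fact \ref{fact:averkov} gives $\sx\mathcal N\ge\lceil(k-d)/2\rceil$.

It remains to exclude a polyhedron $\mathcal S$. Since $k\ge2$, a polyhedron would give $v'\ne v''$ with $\nu(v')=\nu(v'')=\nu((v'+v'')/2)=1$. The average of the optimal interpolants of $v'$ and $v''$ would be optimal, hence all-pass with modulus one. This forces the two interpolants to be equal, a contradiction.
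\end{proof}

\subsection{The upper bound}
The integral of the square of a polynomial of degree $r$ is visibly $(r+1)$-factorable. The following lemma, proved in \ref{app:core}, saves one unit.

\begin{lemma}\label{lem:core}
Let $r\ge2$ and $C,\eta>0$. Let $c(x)$ and $\tilde c(y)$ be bounded functions, and put $\delta=c(x)-\tilde c(y)$. Let $p_y$ be monic polynomials of degree $r$ with bounded coefficients. Let $\lambda_x$ be measures on $[0,1]$ whose moments $m_i=\int(t-c(x))^i\,d\lambda_x$ satisfy
\[
1/C\le m_0\le C,\qquad |m_1|\le Cm_2,\qquad 2C^2m_2\le m_0 .
\]
Then the kernel $\int p_y^2\,d\lambda_x+\eta\delta^2$ is $r$-factorable.
\end{lemma}

\begin{proposition}\label{prop:upper}
Fix a weight $e$ and a nonzero $P_0\in\cP_{k-1}$. The kernel $L(eP^2)$ is $r$-factorable for $L\in\cK_\theta$ near $L_0$ and $P\in\cP_{k-1}$ near $P_0$.
\end{proposition}
\begin{proof}
We shrink the two neighborhoods when necessary. All constants in $O(\cdot)$ are uniform on them. If $L_0(eP_0^2)>0$, the kernel is tame and bounded away from zero, so it is $1$-factorable by Lemma \ref{lem:absorb}. Assume from now on that $L_0(eP_0^2)=0$.

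Choose a representing measure $\mu_L$ for each $L$, and put $\sigma=e\mu_L$. Since $\mu_0$ is unique, $\sigma$ tends weakly to $e\mu_0$ as $L\to L_0$. Let $a$ be the number of atoms of $e\mu_0$. The weight removes at most one endpoint atom, so $a\ge\lfloor(k+d)/2\rfloor\ge1$, and $k-a\le r$.

The polynomial $P_0$ vanishes at these $a$ atoms. Hence each root of $P_0$ has multiplicity at most $r-1$, unless
\begin{equation}\label{exceptional}
k-a=r\quad\text{and}\quad P_0=\text{const}\cdot(t-\xi_1)^r\prod_{j=2}^a(t-\xi_j),
\end{equation}
where $\xi_1,\dots,\xi_a$ are the atoms in some order.

\emph{Step 1: localization at the roots.} Cut $[0,1]$ at the midpoints between consecutive distinct roots of $P_0$ in $[0,1]$. This gives a partition into intervals $I_j$, each containing one root. For $P$ near $P_0$ we can write $P=p_jU_j$, with both factors continuous in $P$. Here $p_j$ is monic, its degree is the multiplicity of the root in $I_j$, and $U_j$ has no zero on the closure of $I_j$.

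Enclose the value of $U_j^2$ at $P_0$ in the interior of a small simplex of polynomials. Its vertices $\alpha_{jl}$ satisfy $\alpha_{jl}\ge\varepsilon$ on $I_j$, for some $\varepsilon>0$. The barycentric coordinates $\beta_{jl}(P)$ of $U_j^2$ are nonnegative, and $\sum_l\beta_{jl}=1$. Therefore
\begin{equation}\label{local}
L(eP^2)=\sum_{j,l}\beta_{jl}(P)\int_{I_j}p_j^2\,\alpha_{jl}\,d\sigma .
\end{equation}
Each integral is the inner product of a moment matrix of $\alpha_{jl}\sigma|_{I_j}$ with the outer square of the coefficient vector of $p_j$. It is thus $(\deg p_j+1)$-factorable. This proves the proposition unless \eqref{exceptional} holds.

\emph{Step 2: the other atoms determine the first.} Assume \eqref{exceptional}. Then $\deg p_1=r$, and $p_j=t-\rho_j(P)$ for $j\ge2$. Put
\[
n_j=\sigma(I_j),\quad t_j=\frac1{n_j}\int_{I_j}t\,d\sigma,\quad
\varsigma_j=\int_{I_j}(t-t_j)^2\,d\sigma,\quad \varsigma=\sum_{j\ge2}\varsigma_j .
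\]
As $L\to L_0$, the $n_j$ have positive limits, $t_j\to\xi_j$, and $\varsigma_j\to0$.

Write $\mathbf t=(t_2,\dots,t_a)$ and $\Pi_{\mathbf t}=\prod_{j\ge2}(t-t_j)$. The polynomial $D\cdot(t-t_1)\Pi_{\mathbf t}$ vanishes at every $t_j$. By Taylor expansion on each $I_j$, its integral with respect to $\sigma$ is $O(\varsigma_1+\varsigma)$. Since $a\le k-2$, we may apply \eqref{section} and obtain
\[
\gamma L_*\bigl(De\,(t-t_1)\Pi_{\mathbf t}\bigr)=O(\varsigma_1+\varsigma).
\]
At $L=L_0$, the number $\gamma L_*(De\,\Pi_{\mathbf t})=\int D\Pi_{\mathbf t}\,d\sigma$ is nonzero, because only the atom $\xi_1$ contributes. Hence
\[
t_1-\tau(\mathbf t)=O(\varsigma_1+\varsigma),\qquad
\tau(\mathbf t)=\frac{L_*(De\,t\,\Pi_{\mathbf t})}{L_*(De\,\Pi_{\mathbf t})},
\]
and $\tau$ is a rational function that is regular at $(\xi_2,\dots,\xi_a)$. Dividing the error in the ratio $\varsigma_1:\varsigma$, we find a number $c=c(L)$ with
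\begin{equation}\label{center}
t_1-c=O(\varsigma_1),\qquad c-\tau(\mathbf t)=O(\varsigma).
\end{equation}
Put $\delta=c(L)-\tau(\rho(P))$, where $\rho=(\rho_2,\dots,\rho_a)$.

\emph{Step 3: the simple roots dominate $\delta^2$.} Let
\[
\zeta=(\sqrt\varsigma,\ t_2-\rho_2,\ \dots,\ t_a-\rho_a)^T .
\]
Every constant combination of its entries is a function of $L$ minus a function of $P$, so it has rank at most two. Since $\tau$ is rational, $\tau(\mathbf t)-\tau(\rho)=\sum_j\tau_j\cdot(t_j-\rho_j)$ with tame kernels $\tau_j$. Together with \eqref{center}, this gives $\delta=q^T\zeta$ for a vector $q$ of tame kernels. Hence
\begin{equation}\label{dominate}
\varepsilon\sum_{j\ge2}\int_{I_j}(t-\rho_j)^2\,d\sigma-\eta\delta^2
=\zeta^T\bigl(\varepsilon\diag(1,n_2,\dots,n_a)-\eta qq^T\bigr)\zeta .
\end{equation}
For small $\eta>0$ this kernel is $2$-factorable by Lemma \ref{lem:absorb}.

\emph{Step 4: the multiple root.} By \eqref{local}, $L(eP^2)$ is the sum of \eqref{dominate}, of the $2$-factorable kernels
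\[
\beta_{jl}\int_{I_j}(t-\rho_j)^2(\alpha_{jl}-\varepsilon)\,d\sigma\qquad(j\ge2),
\]
and of the kernels
\[
\beta_{1l}\Bigl(\int_{I_1}p_1^2\,\alpha_{1l}\,d\sigma+\eta\delta^2\Bigr).
\]
We apply Lemma \ref{lem:core} to the last ones, with $\lambda_L=\alpha_{1l}\sigma|_{I_1}$. The moment $m_0$ has a positive limit and $m_2\to0$. Moreover $\varepsilon\varsigma_1\le\varepsilon\int_{I_1}(t-c)^2\,d\sigma\le m_2$. So \eqref{center} gives
\[
m_1=\alpha_{1l}(c)\,n_1(t_1-c)+O\Bigl(\int_{I_1}(t-c)^2\,d\sigma\Bigr)=O(m_2).
\]
The hypotheses of the lemma hold near $L_0$, and the proof is complete.
\end{proof}

\begin{theorem}\label{thm:2}
Let $k\ge2$. Let $v\ne0$ have an optimal interpolant of degree $d$. Among all sets that agree with $\cK_\theta$ near $(\nu(v),v)$, the least value of $\sx$ is $\max\{2,\lceil(k-d)/2\rceil\}$. Moreover,
\[
\sx\cK_\theta=\max\{2,\lceil k/2\rceil\}.
\]
\end{theorem}
\begin{proof}
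The unit sphere of $\cP_{k-1}$ is compact. Hence Proposition \ref{prop:upper} gives a neighborhood $\mathcal U$ of $L_0$ in $\cK_\theta$ and factorizations of order $r$,
\[
L(eP^2)=\sum_lA_{el}(L)\bullet B_{el}(P)\qquad(L\in\mathcal U,\ \|P\|=1).
\]
Let $\cK'$ be the set of $L\in\cL$ for which there are matrices $A_{el}\succeq O$ with $L(eP^2)=\sum_lA_{el}\bullet B_{el}(P)$, for both weights and all unit $P$. These are homogeneous linear equations in finitely many unknowns, so finitely many of them suffice. Thus $\cK'$ is a convex cone with $\sx\cK'\le r$. By Fact \ref{fact:moment}, $\mathcal U\subset\cK'\subset\cK_\theta$. With Proposition \ref{prop:lower}, this proves the local statement.

Each interior point of $\cK_\theta$ is interior to a polyhedral subcone. Since the slice $\gamma=1$ is compact, $\cK_\theta$ is a finite union of such subcones and of cones $\cK'$. It is therefore also their sum, and Fact \ref{fact:ops} gives the global upper bound. For the global lower bound take $v=[1]$, for which $d=0$.
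\end{proof}

\section{Analysis of Case 3}\label{sec:3}
Let $z_1,\dots,z_k$ be real and distinct, and identify $v$ with its values $v_i$ at the $z_i$. Put $\Gamma=(1/(z_i+z_j))_{i,j}$ and $R_i=(1-t+tz_i^2)^{-1}$. We have
\[
R_i-R_j=-t(z_i^2-z_j^2)R_iR_j,\qquad z_i^2R_i-z_j^2R_j=(1-t)(z_i^2-z_j^2)R_iR_j .
\]
Let $\mu$ represent $L_{\gamma,v}$ and let $\sigma=D^2\mu$. Then $Z_\sigma(z_i)=\gamma$ and $Z_\sigma'(z_i)=2B'(z_i)v_i$. Integrate the two identities with respect to $\sigma$, and use their limits as $z_j\to z_i$ for the diagonal entries. In the bases $(DR_i)_i$ and $(z_iDR_i)_i$ of $\cP_{k-1}$, respectively, the forms $L((1-t)P^2)$ and $L(tP^2)$ have the matrices
\begin{equation}\label{cauchy}
\gamma\Gamma\pm\diag\bigl(B'(z_1)v_1,\dots,B'(z_k)v_k\bigr).
\end{equation}
By linearity this holds on all of $\cL$.

At $(\gamma,v)=(1,[1])$ the measure has index $k$. So the two matrices \eqref{cauchy} are positive semidefinite there, with ranks $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ in some order. Put $a=\lfloor k/2\rfloor$, and factor the matrix of rank $a$ as $U^TU$, where $U=(u_1,\dots,u_k)\in\R^{a\times k}$. Reorder the zeros so that $U_0=(u_1,\dots,u_a)$ is invertible. Since $\Gamma-U^TU$ is diagonal, the matrices \eqref{cauchy} equal
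\[
\gamma U^TU+\diag(\lambda_1^\pm,\dots,\lambda_k^\pm),\qquad
\lambda_i^\pm=\gamma\Bigl(\frac1{2z_i}-\|u_i\|^2\Bigr)\pm B'(z_i)v_i .
\]

\begin{theorem}\label{thm:3}
Let the roots of $\theta$ be real and distinct. Put
\[
X_a^\pm=U_0^{-T}\diag(\lambda_1^\pm,\dots,\lambda_a^\pm)U_0^{-1},\qquad X_k^\pm=-\gamma I .
\]
Then $\gamma\ge\nu(v)$ if and only if there are symmetric matrices $X_i^\pm$ $(a<i<k)$ of order $a$ such that, for both signs,
\begin{equation}\label{chain}
\begin{pmatrix}X_{i-1}^\pm-X_i^\pm&-X_i^\pm u_i\\-u_i^TX_i^\pm&\lambda_i^\pm-u_i^TX_i^\pm u_i\end{pmatrix}\succeq O
\qquad(i=a+1,\dots,k).
\end{equation}
These are $2\lceil k/2\rceil$ blocks of order $\lfloor k/2\rfloor+1$.
\end{theorem}
\begin{proof}
We use dynamic programming and omit the signs. For $\pi\in\R^k$ put $x_i=\sum_{l\le i}u_l\pi_l$. The matrix \eqref{cauchy} is positive semidefinite if and only if
\begin{equation}\label{form}
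\gamma\|x_k\|^2+\sum_l\lambda_l\pi_l^2\ge0\qquad\text{for all }\pi .
\end{equation}
The LMI \eqref{chain} says that $x^TX_{i-1}x+\lambda_i\pi_i^2\ge(x+u_i\pi_i)^TX_i(x+u_i\pi_i)$ for all $x$ and $\pi_i$. Summing these inequalities at $x=x_{i-1}$ gives \eqref{form}.

Conversely, assume \eqref{form}. For $a<i<k$, take the infimum of $\sum_{l\le i}\lambda_l\pi_l^2$ subject to $x_i=x$. The constraint is feasible, and the infimum is at least $-\gamma\|x\|^2$. It is therefore a quadratic form $x^TX_ix$. These matrices satisfy \eqref{chain} by their definition when $i<k$, and by \eqref{form} when $i=k$.
\end{proof}

\section{Analysis of Case 4}\label{sec:4}
The conclusion of \cite{WES} proposes an extension to square MIMO plants. Let $p\ge2$ and $n=\deg\theta$, and consider the model matching plants
\[
z=\Phi w+Bu,\qquad y=w,\qquad \Phi\in RH_\infty^{p\times p}.
\]
Here $G_{zu}=BI_p$ has $k=pn$ zeros in $\C_+$. The optimal level is the infimum $\nu(V)$ of the norms of the stable interpolants of $V=[\Phi]\in\cA^{p\times p}$. Put $\cK_\theta^p=\{(\gamma,V):\gamma\ge\nu(V)\}$.

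For the lower bound we differentiate a factorization. The next lemma limits the families of polynomials that can arise in this way. It is proved in \ref{app:family}. Call a pair $q=(q_1,q_2)^T\in\cP_m^2$ \emph{balanced} if no nonzero real $2\times2$ polynomial matrix $M$ of degree less than $2m/3$ satisfies $q(-s)^TM(s)q(s)=0$.

\begin{lemma}\label{lem:family}
\begin{enumerate}
\item[(a)] If $m\equiv3\pmod6$, the balanced pairs form a nonempty Zariski open subset of $\cP_m^2$.
\item[(b)] Let $q(\tau,\cdot)$ be an analytic family of pairs of coprime real polynomials of degree $m$, where $\tau$ ranges over a ball in $\R^\ell$ centered at $0$. Let $q(0,\cdot)$ be balanced. For $\delta\in\R^\ell$ put $W_\delta=q_1\partial_\delta q_2-q_2\partial_\delta q_1$, where $\partial_\delta$ is the directional derivative in $\tau$. Suppose that, at every $\tau$, the map $\delta\mapsto W_\delta$ is injective and all quotients $W_\delta/W_{\delta'}$ with $\delta'\ne0$ are even in $s$. Then $\ell\le2m/3+1$.
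\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:4}
We have $(1-\frac2{3p})k-5p\le\sx\cK_\theta^p\le k+1$. If $n\equiv4\pmod6$, then $\sx\cK_\theta^p\ge(1-\frac2{3p})k-\frac13$.
\end{theorem}
\begin{proof}
By \cite{Sarason67}, $\nu(V)$ is the spectral norm of a real $k\times k$ matrix that is linear in $V$. Let $y_1,\dots,y_k$ be its columns. Then $\gamma\ge\nu(V)$ if and only if there are $X_i$ with $\left(\begin{smallmatrix}X_i&y_i\\y_i^T&\gamma\end{smallmatrix}\right)\succeq O$ and $\sum_iX_i\preceq\gamma I$. This is the upper bound.

Put $r=\sx\cK^p_\theta$. The lower bound is trivial for $n\le3$. For $n\ge4$, let $m$ be the largest integer with $m\le n-1$ and $m\equiv3\pmod6$. We prove
\begin{equation}\label{goal}
r\ge p(m+1)-2m/3-1 .
\end{equation}
Both lower bounds follow, since $m\ge n-6$, and $m=n-1$ when $n\equiv4\pmod 6$.

\emph{Step 1: a factorization.} Let $\mathcal N$ be the closed cone of linear forms $\lambda$ on $\cA^{p\times p}$ with $\lambda([I]-V)\ge0$ whenever $\nu(V)\le1$. By Fact \ref{fact:ops}, $\sx\mathcal N\le r$. For $P\in\cP_m^p$ put $\tilde P(s)=P(s)/\theta(-s)$ and
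\[
\lambda_P([\Phi])=\frac1{2\pi}\int_\R\tilde P(\ii\eta)^*\Phi(\ii\eta)\tilde P(\ii\eta)\,d\eta .
\]
By Cauchy's theorem this real number depends only on $[\Phi]$. Clearly $\lambda_P\in\mathcal N$.

For $\omega>0$, $u\in\C^p$ and $\varepsilon\ge0$, put
\[
Y_\varepsilon(s)=\frac{uu^*}{s+\varepsilon-\ii\omega}+\frac{\bar uu^T}{s+\varepsilon+\ii\omega}.
\]
For $\varepsilon,\kappa>0$, the function $(I-\kappa Y_\varepsilon)(I+\kappa Y_\varepsilon)^{-1}$ is stable and has norm at most one. Letting $\kappa\to0$ and then $\varepsilon\to0$ shows that $[Y_0]$ lies in the dual cone $\mathcal N^*$. Taking real parts and using the Poisson kernel gives $\lambda_P([Y_0])=|u^*\tilde P(\ii\omega)|^2$.

Now apply Fact \ref{fact:gpt}, and take the columns of the square roots of the factors. We obtain a finite sum
\begin{equation}\label{sos}
|u^*P(\ii\omega)|^2=\sum_l\bigl(a_l(\omega,u)^Tb_l(P)\bigr)^2,
\end{equation}
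where $a_l$ and $b_l$ are semialgebraic maps into $\R^r$.

\emph{Step 2: a large family of polynomials.} Restrict $P$ to the affine space $\mathcal V$ on which the first component $P_1$ is monic of degree $m$. Its dimension is $p(m+1)-1$. Let $\mathcal I$ be the set of $(\omega,u,P)$ with $u\ne0$, $P(\ii\omega)\ne0$ and $u^*P(\ii\omega)=0$. At its points, $u^*P(\ii\omega)$ is a submersion onto $\C$ in $u$ alone, and also in $P$ alone. So $\mathcal I$ is a manifold, and its projections to $(\omega,u)$ and to $P$ are open maps.

Semialgebraic maps are analytic on dense open sets \cite{BCR}. We can therefore choose a point of $\mathcal I$ near which all $a_l$ and $b_l$ are analytic. By Lemma \ref{lem:family}(a), we can also require that any two components of $P$ are coprime, have degree $m$ and form a balanced pair.

Every term of \eqref{sos} vanishes on $\mathcal I$, while the Hessian of the left side is nonzero. Hence one function $\phi=a_l^Tb_l$ has a nonzero differential at the point. At nearby points of $\mathcal I$ we have
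\[
d\phi=\operatorname{Re}\bigl(c\;d(u^*P(\ii\omega))\bigr)
\]
for a complex number $c\ne0$ that depends on the point. In particular, the derivative of $\phi$ in $u$ is nonzero, so $b_l\ne0$. Move the point slightly within $\mathcal I$, so that the map sending $P$ to the line $\R b_l(P)$ has locally constant rank. This rank is at most $r-1$. The level set through our point is thus an analytic manifold of dimension
\[
\ell\ge p(m+1)-r .
\]
Parametrize it as $P(\tau)$, with $\tau$ in a small ball in $\R^\ell$. We may assume $\ell\ge1$, since otherwise \eqref{goal} holds.

\emph{Step 3: its tangent spaces.} Let $(\omega,u,P(\tau))\in\mathcal I$ be near the chosen point. Then $\phi(\omega,u,\cdot)$ vanishes on the whole level set. Hence the numbers $u^*\partial_\delta P(\ii\omega)$, $\delta\in\R^\ell$, lie on one real line through the origin.

For fixed $\tau$ and $\omega$, this holds for all $u$ in an open subset of the complex hyperplane $u^*P(\ii\omega)=0$. A quotient of two complex linear forms in $\bar u$ that is real on an open set is constant. Therefore the vectors $\partial_\delta P(\ii\omega)$ span a real space of dimension at most one modulo $\C P(\ii\omega)$. The same is then true of the exterior products $(P\wedge\partial_\delta P)(\ii\omega)$.

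For $\delta\ne0$ we have $P\wedge\partial_\delta P\ne0$, because $P_1$ is monic and coprime to the other components. Fix $\delta_0\ne0$ and a pair $q=(P_i,P_j)^T$ with $W_{\delta_0}\ne0$ at $\tau=0$, and hence for all small $\tau$. For all but finitely many $\omega$ in an interval, $(P\wedge\partial_\delta P)(\ii\omega)$ is a real multiple of $(P\wedge\partial_{\delta_0}P)(\ii\omega)$, and the multiplier is $(W_\delta/W_{\delta_0})(\ii\omega)$. So $\delta\mapsto W_\delta$ is injective. The quotients $W_\delta/W_{\delta_0}$ are real on a segment of the imaginary axis, so they are even. Lemma \ref{lem:family}(b) gives $\ell\le2m/3+1$, which proves \eqref{goal}.
\end{proof}

For example, $2\times2$ plants with $n=4$ have $k=8$ and need a block of order at least $5$. SISO plants with eight zeros in $\C_+$ need only order $4$.

\section{Application of Theorem \ref{thm:main} to a tracking limitation}\label{sec:app}
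Let $G_0\in RH_\infty$ have no zeros on the imaginary axis or at infinity, and let $\theta$ collect its zeros in $\C_+$. For a reference model $\varphi\in RH_\infty$, the best feedforward tracking error is
\[
\inf_{Q\in RH_\infty}\|\varphi-G_0Q\|_\infty=\nu([\varphi]).
\]
If $\varphi$ depends affinely on design parameters, a bound on this error is a constraint of the form $(\gamma,v)\in\cK_\theta$.

\begin{example}
Let the zeros be $2$, $4$ and $6$, and put $v_i=\varphi(z_i)$. Then
\[
120\,\Gamma=(5,4,3)^T(5,4,3)+\diag(5,-1,1),
\]
and the numbers $120B'(z_i)$ are $-5$, $1$ and $-1$. After a diagonal scaling, Theorem \ref{thm:3} says that the error is at most $\gamma$ if and only if there are scalars $X^+$ and $X^-$ with
\[
\begin{pmatrix}\frac{\gamma\pm v_1}{5}-X^\pm&-X^\pm\\-X^\pm&-\frac{\gamma\pm v_2}{16}-X^\pm\end{pmatrix}\succeq O,\qquad
\begin{pmatrix}X^\pm+\gamma&\gamma\\\gamma&\frac{\gamma\pm v_3}{9}+\gamma\end{pmatrix}\succeq O .
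\]
These are four second-order cone constraints.
\end{example}

\begin{example}
With four zeros, a second-order cone description still exists. With five or more zeros none exists, wherever the zeros lie. By Theorem \ref{thm:2}, the obstruction is present in every neighborhood of $\gamma=1$ and the ideal reference model $\varphi=1$.
\end{example}

\section{Conclusion}\label{sec:concl}
We determined the limit of the reduction in \cite{WES} among exact LMI descriptions that are affine in the level and the interpolation data. The orders $k$ and $2k$ are optimal without auxiliary variables. With them, the optimal block order is $\lceil k/2\rceil$ for $k\ne2$. For square MIMO plants the factor $1/2$ is not attainable in general.

Two questions remain open. We do not know how many blocks of the optimal order are needed when $k$ is even, or when the zeros are complex or repeated. For MIMO plants our two bounds do not meet; for $p=2$ they are about $2k/3$ and $k$.

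\appendix
\section{Known facts on LMI descriptions}
Statement numbers refer to the arXiv versions of \cite{Averkov19} and \cite{Scheiderer21}.

\begin{fact}[{\cite[Lemma 1.4 and Corollary 1.9]{Scheiderer21}}]\label{fact:ops}
The sets with $\sx\le r$ are closed under affine images, affine preimages, finite intersections and finite sums. If $\mathcal S$ is convex and $\sx\mathcal S\le r$ with $r\ge1$, then the cone of affine functions that are nonnegative on $\mathcal S$ has $\sx\le r$.
\end{fact}

\begin{fact}[{\cite[Corollary 3]{Averkov19}}]\label{fact:averkov}
The cone of polynomials in $\cP_{2j}$ that are nonnegative on $[0,1]$ has $\sx\ge j+1$. Hence, by taking a linear section, the corresponding cone in $\cP_m$ has $\sx\ge\lfloor m/2\rfloor+1$.
\end{fact}

\begin{fact}[{\cite{GPT13}; \cite[Remark 2.12]{Scheiderer21}}]\label{fact:gpt}
Let $\mathcal N$ be a closed convex cone with $\sx\mathcal N\le r$, where $r\ge1$. Then the pairing on $\mathcal N\times\mathcal N^*$ is $r$-factorable with semialgebraic factors.
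\end{fact}

The cited remark provides semialgebraic factors on $\mathcal N$. Given these, the admissible factors on $\mathcal N^*$ form a semialgebraic family, which has a semialgebraic selection.

\section{Proofs of the technical lemmas}
\subsection{Proof of Lemma \ref{lem:absorb}}\label{app:absorb}
Write $Q(x,y)=\hat Q(a(x),b(y))$, with $\hat Q$ bilinear and symmetric-valued and with $a,b$ bounded. Partition $\mathcal X$ and $\mathcal Y$ into finitely many cells, on each of which $a$ or $b$ stays in a cube of side $\eta$. It suffices to treat one product of cells. Let $Q_0$ be a value of $Q$ there.

Let $u_j^0$ run through the unit coordinate vectors and the sums of two distinct ones. The matrices $u_j^0u_j^{0T}$ form a basis of the symmetric matrices, and their sum $\Sigma$ is positive definite. Put $u_j=Q_0^{1/2}\Sigma^{-1/2}u_j^0$. Then the $u_ju_j^T$ form a basis in which every coordinate of $Q_0$ is $1$. Since $Q_0\succeq\varepsilon I$, the coordinate functionals are bounded independently of the cell.

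Write $a(x)=\sum_i\alpha_i(x)a_i$ as a convex combination of the vertices of its cube. For small $\eta$, all coordinates $c_{ij}(y)$ of $\hat Q(a_i,b(y))$ are positive. Hence
\[
\zeta^TQ\zeta=\sum_{i,j}\alpha_i(x)c_{ij}(y)(u_j^T\zeta)^2
\]
is $r$-factorable. \qed

\subsection{Proof of Lemma \ref{lem:data}}\label{app:data}
Let $(A_c,b_c,c_c^T,d_c)$ be an internally stable closed loop with transfer function $\varphi$. Extend $S$ and $T$ by zero rows to matrices $S_c$ and $T_c$. The controller terms cancel by \eqref{null}, so
\begin{align*}
S_c^TA_c+fc_c^T&=\Lambda^TS_c^T,& S_c^Tb_c+fd_c&=h_1,\\
A_cT_c+b_cg^T&=T_c\Omega,& c_c^TT_c+d_cg^T&=h_2^T .
\end{align*}
Put $F_1=(sI-\Lambda^T)^{-1}f$, $F_2=(sI-\Omega^T)^{-1}g$ and $R=(sI-A_c)^{-1}$. These identities give
\[
\varphi F_1=(sI-\Lambda^T)^{-1}h_1-S_c^TRb_c,\qquad Rb_cF_2^T=T_c(sI-\Omega)^{-1}-RT_c .
\]
Let $\Res$ denote the sum of the residues in $\C_+$, where $R$ is analytic. The function $(sI-\Lambda^T)^{-1}h_1F_2^T$ is $O(s^{-2})$ and has all its poles in $\C_+$, so its residues sum to zero. We obtain
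\[
h_1=\Res(\varphi F_1),\qquad h_2=\Res(\varphi F_2),\qquad J^T=-\Res(\varphi F_1F_2^T).
\]
The right sides depend only on $[\varphi]$, and they define $\Psi$.

The pair $(\Lambda^T,f)$ is controllable. Otherwise there is an eigenvector $\xi$ of $\Lambda$ with $\xi^Tf=0$, and by \eqref{null} the vector $S\xi$ contradicts stabilizability. Similarly $(\Omega^T,g)$ is controllable. Let $\theta_1$ and $\theta_2$ be the characteristic polynomials of $\Lambda$ and $\Omega$. The entries of $F_i$ span all strictly proper functions with denominator $\theta_i$. So the entries of $F_1$, $F_2$ and $F_1F_2^T$ span all strictly proper functions with denominator $\theta$. Hence $\Psi$ is injective.

Given $v$, choose $\varphi\in RH_\infty$ with denominator $\theta(-s)$ and $[\varphi]=v$. Put $B_i=\theta_i(s)/\theta_i(-s)$. Realize the plant $z=\varphi w+B_1u$, $y=B_2w$ from minimal realizations of these three functions. Its closed loops are $\varphi+BQ$ with $Q\in RH_\infty$, so $\gamma^*=\nu(v)$. The invariant zeros of its two channels are the roots of $\theta_1$ and of $\theta_2$, respectively, together with some roots of $\theta(-s)$.

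Two controllable single-input pairs with the same characteristic polynomial are similar. So the null vectors of this plant can be chosen to give the prescribed $(\Lambda,f,\Omega,g)$. By the first part, its data are $\Psi(v)$. \qed

\subsection{Proof of Lemma \ref{lem:irr}}\label{app:irr}
We work over $\C$. Since $\gamma$ does not divide $\Delta_e$, it suffices to show that the zero set of $\Delta_e(1,v)$ is irreducible. Every component of this set has dimension $k-1$. At each of its points there is a nonzero polynomial $P$ of degree less than $k$ with
\begin{equation}\label{kernel}
L_{1,v}(ePQ)=0\qquad(\deg Q<k).
\end{equation}
Let $G=\gcd(P,D)$ and $j=\deg G$. By \eqref{section}, the $L_{0,v}$ are the functionals on $\C[t]/(D)$. Since $e$ is coprime to $D$, the solutions $v$ of \eqref{kernel} for a fixed $P$ form an affine space of dimension $j$, if there are any.

If $j=0$, then \eqref{kernel} is a nonsingular square system, and $v$ is a rational function of $P$. These points form a subset of the zero set whose closure is irreducible.

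If $j\ge1$, write $P=GP_1$ and take $Q=(D/G)Q_1$ with $\deg Q_1<j$. By \eqref{section}, $\int P_1Q_1\,eD\,d\mu_*=0$. So $P_1$ lies in the span of the orthogonal polynomials of $eD\mu_*$ of degrees $j,\dots,k-1-j$. There are finitely many choices of $G$. Hence these points form a set of dimension at most $(k-2j-1)+j\le k-2$, and they contribute no further component. \qed

\subsection{Proof of Lemma \ref{lem:core}}\label{app:core}
Let $M=(m_{i+j})_{i,j=0}^r$, and partition it as $\left(\begin{smallmatrix}M_1&M_2\\M_2^T&M_3\end{smallmatrix}\right)$ with $M_1$ of order two. We have $m_i=O(m_2)$ for all $i\ge1$, and $\det M_1\ge m_0m_2/2$. Hence $G=M_1^{-1}M_2$ is bounded. If $m_2=0$, we take $G=O$. Then
\[
M=\begin{pmatrix}I\\G^T\end{pmatrix}M_1\begin{pmatrix}I&G\end{pmatrix}+\begin{pmatrix}O&O\\O&M_3-G^TM_1G\end{pmatrix},
\]
and the second term is positive semidefinite and bounded. Moreover,
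\[
M_1=(m_0-C^2m_2)\begin{pmatrix}1\\0\end{pmatrix}\begin{pmatrix}1\\0\end{pmatrix}^T
+\sum_\pm\frac{Cm_2\pm m_1}{2C}\begin{pmatrix}\pm C\\1\end{pmatrix}\begin{pmatrix}\pm C\\1\end{pmatrix}^T,
\]
and the coefficients are nonnegative. Using a spectral decomposition of the Schur complement, we obtain
\[
M=\sum_{l=1}^{r+2}\kappa_l(x)\,a_l(x)a_l(x)^T .
\]
Here the $\kappa_l\ge0$ and the vectors $a_l=(a_{l0},\dots,a_{lr})^T$ are bounded, and the first two entries $a_{l0},a_{l1}$ are \emph{constants}.

Let $\pi(y)=(\pi_0,\dots,\pi_r)^T$ be the coefficient vector of $p_y(\,\cdot+\tilde c(y))$, so that $\pi_r=1$. The coefficient vector of $p_y(\,\cdot+c(x))$ is $\pi+\delta\pi'$ for a vector $\pi'$ of tame kernels. Choose $\eta'>0$ with $\eta'\sum_l\kappa_l\le\eta$. Then
\[
\int p_y^2\,d\lambda_x+\eta\delta^2
=\sum_l\kappa_l\bigl[(a_l^T\pi+\delta\,a_l^T\pi')^2+\eta'\delta^2\bigr]+\Bigl(\eta-\eta'\sum_l\kappa_l\Bigr)\delta^2 .
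\]
The last term is $2$-factorable.

Each bracket is a quadratic form in $(a_l^T\pi,\delta)$. Its matrix has tame entries, upper left entry $1$ and determinant $\eta'$, so it is uniformly positive definite. For constants $u_1,u_2$, the combination $u_1a_l^T\pi+u_2\delta$ equals
\[
\bigl[u_1(a_{l0}\pi_0+a_{l1}\pi_1)-u_2\tilde c\,\bigr]
+\sum_{i=2}^{r-1}u_1a_{li}(x)\pi_i(y)
+\bigl[u_1a_{lr}+u_2c\bigr].
\]
The first bracket here depends only on $y$, and the last only on $x$. So the rank is at most $1+(r-2)+1=r$, and Lemma \ref{lem:absorb} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:family}}\label{app:family}
(a) Being balanced means that a linear map, whose entries are polynomial in $q$, is injective. So one example suffices. Write $m=3j$ with $j$ odd, put $y=s^j$, and take $q=(1+y,\ y^3-y^2)^T$. The four products $q_i(s)q_{i'}(-s)$ have the same real span as
\[
1-y^2,\qquad y^2+y^4,\qquad y^3,\qquad y^4-y^6 .
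\]
These four polynomials and their multiples by $y$ are linearly independent. To see this, compare the coefficients of $1,y,y^7,y^6,y^2,y^5,y^3,y^4$, in this order. A relation with coefficients of degree less than $2j$ in $s$ splits, according to the exponents modulo $j$, into relations with coefficients of degree at most one in $y$. It is therefore trivial.

(b) Suppose $\ell>2m/3+1$. Fix $\tau$. Since the quotients are even, we can write $W_\delta=cN_\delta$. Here $c$ is a polynomial, and the $N_\delta$ form an $\ell$-dimensional space of even polynomials with no common complex root. Thus
\begin{equation}\label{big}
\max_\delta\deg N_\delta\ge2(\ell-1)>4m/3 .
\end{equation}

\emph{A Wronskian vanishes.} Put $X(\tau,s)=q(\tau,s)\otimes q(\tau,-s)$ and
\[
\Wr_\delta=\det(X,\partial_\delta X,\partial_\delta^2X,\partial_\delta^3X).
\]
This is a polynomial in $s$ of degree at most $8m$. Fix a real $s$ with $q_1(\tau,s)q_1(\tau,-s)c(s)\ne0$. Regard $y=(q_2/q_1)(\cdot,s)$ and $\tilde y=(q_2/q_1)(\cdot,-s)$ as functions near $\tau$. We have $dy\ne0$, and the evenness of the quotients gives $dy\wedge d\tilde y=0$. So $\tilde y=F(y)$ locally, with $F$ analytic. Then $X=q_1(s)q_1(-s)\,(1,F,y,yF)^T$. The chain rule for Wronskians gives
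\begin{equation}\label{wronski}
\Wr_\delta(s)=\bigl(q_1(s)q_1(-s)\bigr)^4\Bigl(\frac{W_\delta(s)}{q_1(s)^2}\Bigr)^6\,\Wr_y(1,F,y,yF),
\end{equation}
where $\Wr_y$ is the Wronskian with respect to $y$. Hence $\Wr_\delta N_{\delta'}^6=\Wr_{\delta'}N_\delta^6$ as polynomials in $s$.

Choose $\delta$ with $N_\delta$ of maximal degree, and $\delta'$ with $N_{\delta'}$ coprime to $N_\delta$. Then $N_\delta^6$ divides $\Wr_\delta$, and \eqref{big} forces $\Wr_\delta=0$. So $\Wr_{\delta'}=0$ for all $\delta'$. This holds at every $\tau$.

\emph{A fixed relation.} By \eqref{wronski}, for all but finitely many real $s$, the analytic functions $1,F,y,yF$ are linearly dependent. For such $s$, the vectors $X(\tau,s)$ lie in one hyperplane for all $\tau$ near $0$, and by analyticity for all $\tau$. Every determinant $\det(X(\tau_1,s),\dots,X(\tau_4,s))$ therefore vanishes identically in $s$. So the $X(\tau,\cdot)$ span a proper subspace of $\R(s)^4$. We obtain a polynomial matrix $M$, with entries that have no common factor, such that
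\[
q(\tau,-s)^TM(s)q(\tau,s)=0\qquad\text{for all }\tau .
\]
Since $q(0,\cdot)$ is balanced, $\deg M\ge2m/3$. Also $\det M\ne0$. Otherwise the relation would factor over $\R(s)$, one factor would vanish for all $\tau$, and $q_2/q_1$ would not depend on $\tau$.

\emph{The contradiction.} Since $q_1$ and $q_2$ are coprime,
\[
M(s)q(\tau,s)=\alpha_\tau(s)\,(-q_2(\tau,-s),\ q_1(\tau,-s))^T
\]
for a nonzero polynomial $\alpha_\tau$ that is continuous in $\tau$. Multiplication by $\adj M$ shows that $\alpha_\tau$ divides $\det M$. There are finitely many monic divisors of $\det M$, so all $\alpha_\tau$ are scalar multiples of one polynomial $\alpha$.

Thus the entries of $Mq$, and hence those of $M\partial_\delta q$, lie in $\alpha\cP_m$. It follows that the entries of
\[
W_\delta M=M\,(q,\ \partial_\delta q)\adj(q,\ \partial_\delta q)
\]
lie in $\alpha\cP_{2m}$. The entries of $M$ have no common factor, so $\alpha$ divides every $W_\delta$, and hence $\alpha$ divides $c$. Comparing degrees gives
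\[
\deg N_\delta\le\deg W_\delta-\deg\alpha\le2m-\deg M\le4m/3 ,
\]
which contradicts \eqref{big}. \qed

\end{document}
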